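# The Lag of Conjugate Gradients Caused by Almost Double Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Summary.** Add eigenvalues $\lambda_1<\dots<\lambda_s<1$ to a spectrum in $(0,1]$, for instance as near copies of eigenvalues already present. By an argument of van der Sluis and van der Vorst, Conjugate Gradients in exact arithmetic then lags by at most $\sum\lceil p_k\rceil$ steps, where $p_k=\pi/(4\arcsin\sqrt{\lambda_k})$. We study the worst lag $D$ over all remaining spectra and right-hand sides. For $s=1$ their bound is exact. In general $D\ge\sum p_k/(1+\frac13+\dots+\frac1{2s-1})$, and equality occurs for every $s$. On the other hand, $D$ is at most $H=(2\sum_{k,l}(\sqrt{\lambda_k}+\sqrt{\lambda_l})^{-2})^{1/2}$ plus explicit terms, which are negligible when $s$ and $\lambda_1^{-1/2}$ are small compared with $H$. The constant 2 is best possible.

*Subject Classifications:* 65F10, 41A10, 31A15.

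## 1. Introduction and Outline

This paper asks how many extra steps the Conjugate Gradients (CG) method needs for a symmetric positive definite system $Ax=b$ when some eigenvalues of $A$ acquire a close neighbour. Arithmetic is exact, errors are measured in the $A$-norm, and the spectrum is scaled to lie in $(0,1]$.

In [11, §6.7], van der Sluis and van der Vorst compare two CG processes, the second of which has two additional eigenvalues. They prove that it stays within a fixed number of steps of the first, however narrow the resulting pairs are. Their argument applies to any number of eigenvalues and charges $\lceil\pi/(4\arcsin\sqrt\lambda)\rceil$ steps for each added $\lambda$. We call this the *sum rule*. The same charge occurs in their Property 3.12, which treats a Ritz value lingering at the wrong eigenvalue.

The study of such comparisons was continued in [10]. Most other estimates bound the error of a single process in terms of its spectrum. Isolated eigenvalues are treated in [1]. Asymptotic eigenvalue distributions are treated by potential theory in [3], with a non-asymptotic version for a class of distributions in [2]. The examples in [5, §2.2] show that the effect of clusters depends strongly on their position. The sum rule differs from these estimates in comparing two actual errors, for every initial vector and at every step. We know of no earlier lower bound for it, nor of an improvement.

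We will:

- identify the worst lag as the least degree $D$ of a certain polynomial, and attain it with $b=(1,\dots,1)^T$ and arbitrarily narrow pairs;
- prove that for one eigenvalue not a single step can be saved, either in the sum rule or in [11, Property 3.12];
- prove that for $s$ eigenvalues the sum rule, apart from rounding, can be improved by at most the factor $1+\frac13+\dots+\frac1{2s-1}$, and that this factor is attained;
- bound the lag by the square root of a sum of squares, plus correction terms, and show by examples that the leading constant is best possible.

The last item is the main result. It rests on an explicit distribution of zeros, valid for any arrangement of the added eigenvalues. All worst cases are taken over the remaining spectrum, so a particular matrix may have a smaller lag. We close by returning to the experiment of [11].

## 2. Definitions and Basic Properties

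### 2.1. The Two Processes

Let $\Pi_i$ be the set of real polynomials of degree at most $i$ with constant term 1. If the initial residual has a component of length $\mu_\lambda$ in the eigenspace of $\lambda$, then the CG error $E_i=\|x-x_i\|_A$ satisfies

$$E_i^2=\min_{q\in\Pi_i}\sum_\lambda \frac{\mu_\lambda^2}{\lambda}\,q(\lambda)^2. \tag{2.1}$$

Fix $\Lambda=\{\lambda_1<\dots<\lambda_s\}\subset(0,1)$. *Process II* is any CG process with spectrum in $(0,1]$ containing $\Lambda$. *Process I* arises from it by deleting the components belonging to $\Lambda$. The *lag* is the least $d\ge0$ such that $E^{\rm II}_{i+d}\le E^{\rm I}_i$ for all $i$. We write

$$p(\lambda)=\frac{\pi}{4\arcsin\sqrt\lambda},\qquad p_k=p(\lambda_k),\qquad \varphi(t)=\prod_{k=1}^s\Big(1-\frac t{\lambda_k}\Big). \tag{2.2}$$

### 2.2. Admissible Polynomials

A real polynomial $q$ is *admissible* if it is divisible by $\varphi$, $q(0)=1$, and $|q|\le1$ on $[0,1]$. Let $D=D(\Lambda)$ be the least degree of such a polynomial.

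If $d\ge p(\lambda)$, the smallest zero $z=\sin^2(\pi/4d)$ of the Chebyshev polynomial $T_d(1-2t)$ is at most $\lambda$. Hence $T_d(1-2tz/\lambda)$ is admissible for $\{\lambda\}$. Taking products, as in [11], gives

$$s\le D\le\sum_{k=1}^s\lceil p_k\rceil. \tag{2.3}$$

The definition of $D$ also makes sense for repeated points. Splitting them by sufficiently small amounts does not decrease $D$, because admissible polynomials of bounded degree have convergent subsequences.

### 2.3. An Alternation Property

For points $0<t_1<\dots<t_r$ put $L_j=\prod_{l\ne j}|1-t_j/t_l|^{-1}$. Lagrange interpolation, evaluated at 0, gives

$$1\le\sum_{j=1}^r L_j|h(t_j)|\qquad(h\in\Pi_{r-1}), \tag{2.4}$$

with equality if the $h(t_j)$ alternate in sign. The next property is a weighted form of a standard fact (cf. [6]). Repeated points are allowed in it.

**Property 2.5.** *Let $d\ge s$, and let $q=\varphi h$, $h\in\Pi_{d-s}$, minimize $M=\max_{[\lambda_1,1]}|q|$. Then $q$ has $d$ zeros in $[\lambda_1,1)$, and there are $d-s+1$ points $t_j\in(\lambda_1,1]\setminus\Lambda$ with $\sum L_j/|\varphi(t_j)|=1/M$. If $d<D$ then $M>1$. If $d=D$ then $q$ is admissible.*

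*Proof.* Consider the finite subset of $[\lambda_1,1]$ where $|q|=M$. If $h$ had fewer than $d-s$ sign changes there, some polynomial $th_1(t)$ of degree at most $d-s$ would have the sign of $h$ on this set. Subtracting a small multiple of it from $h$ would reduce $M$.

So $h$ alternates at $d-s+1$ of these points and has all its zeros between them. Equality in (2.4) gives the formula. Since $0\le q\le1$ on $[0,\lambda_1]$, the last two statements follow. □

## 3. The Exact Lag and a Lower Bound

### 3.1. The Worst Case

**Theorem 3.1.** *The lag never exceeds $D$. For every $\varepsilon>0$ there is a process II with a diagonal matrix of order $2D$, spectrum in $[\lambda_1,1]$, $b=(1,\dots,1)^T$ and $x_0=0$, such that each $\lambda_k$ is within $\varepsilon$ of an eigenvalue of process I and*

$$E^{\rm II}_{2D-1}>E^{\rm I}_D. \tag{3.2}$$

*Thus the worst lag is exactly $D$.*

*Proof.* The first statement is proved as in [11]: multiply the minimizer in (2.1) for process I by an admissible polynomial of degree $D$.

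For the example, take $r\ge1$ points $t_j\in(0,1)\setminus\Lambda$ and a finite set $\Sigma\subset(0,1]$ avoiding them and $\Lambda$. Put

$$\chi(t)=\prod_{\sigma\in\Sigma}(1-t/\sigma),\qquad \omega(t)=\chi(t)\prod_j(1-t/t_j),\qquad a_j=\frac{L_j}{|\varphi(t_j)|}.$$

Define $c_j>0$ by $2c_j^2\chi(t_j)^2=a_jt_j^3L_j^2$. Let process I have the eigenvalues in $\Sigma$ and the pairs $t_j\pm\delta c_j$. Process II then has $m=|\Sigma|+s+2r$ eigenvalues. Take all $\mu_\lambda=1$.

Let $\|\omega\|_{\rm I}^2$ denote the sum in (2.1) for process I and $q=\omega$. Since $|\omega'(t_j)|=|\chi(t_j)|/(t_jL_j)$, we have $\|\omega\|_{\rm I}^2\sim\delta^2\sum a_j$ as $\delta\to0$.

For process II, interpolation at all $m$ eigenvalues and the Cauchy–Schwarz inequality give

$$1\le (E^{\rm II}_{m-1})^2\sum_\lambda\frac{\lambda\ell_\lambda^2}{\mu_\lambda^2},\qquad \ell_\lambda=\prod_{\lambda'\ne\lambda}|1-\lambda/\lambda'|^{-1}.$$

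The terms with $\lambda\in\Lambda\cup\Sigma$ remain bounded. For $\lambda=t_j\pm\delta c_j$ we have

$$\ell_\lambda\sim\frac{t_jL_j^2}{2\delta c_j|\chi(t_j)\varphi(t_j)|},$$

so this pair contributes $\delta^{-2}(a_j+o(1))$. Consequently

$$\liminf_{\delta\to0}\frac{E^{\rm II}_{m-1}}{\|\omega\|_{\rm I}}\ge\frac1{\sum a_j}. \tag{3.3}$$

If $D>s$, Property 2.5 with $d=D-1$ gives $r=D-s$ points with $\sum a_j<1$. After a small perturbation they lie in $(\lambda_1,1)$. Let $\Sigma$ consist of one point just above each $\lambda_k$. Then $m=2D$ and $\deg\omega=D$, so (3.3) implies (3.2) for small $\delta$.

If $D=s$, use $\Sigma$ alone. Then $E_s^{\rm I}=0<E^{\rm II}_{2s-1}$. □

*Note.* In this example process II needs $2D$ steps to reach the accuracy that process I has after $D$ steps. The pairs $t_j\pm\delta c_j$ belong to both processes. They reproduce the effect of worst-case weights, like those in [6], while all components of $b$ remain equal. Adding 1 to $\Sigma$ gives the same lag with largest eigenvalue exactly 1.

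### 3.2. How Much the Sum Rule Can Lose

**Theorem 3.4.** *For $1\le l\le s$ we have*

$$1\cdot3\cdots(2l-1)\;p_1p_2\cdots p_l\le D^l. \tag{3.5}$$

*Moreover,*

$$p_1+\dots+p_s\le\Big(1+\frac13+\dots+\frac1{2s-1}\Big)D. \tag{3.6}$$

*Equality holds throughout if $\Lambda$ consists of the $s$ smallest zeros of $T_d(1-2t)$, $d\ge s$. For $s=1$ we always have $D=\lceil p_1\rceil$.*

*Proof.* The zeros $z_1<\dots<z_D$ of $T_D(1-2t)$ satisfy $p(z_k)=D/(2k-1)$. Put $\delta_k=\ln p_k-\ln p(z_k)$, and suppose that $l$ is the first index violating (3.5). Then

$$\delta_j+\dots+\delta_l>0\qquad(1\le j\le l).$$

In particular $\lambda_l<z_l$.

Fix $t\in(z_l,1]$. For $\lambda=\sin^2\alpha<t$, regard $\psi=\ln(t/\lambda-1)$ as a function of $y=\ln p(\lambda)$. Then

$$\psi'(y)=\frac{\alpha}{\sin\alpha\cos\alpha}\cdot\frac{2t(1-\lambda)}{t-\lambda}.$$

Both factors are positive and nondecreasing in $\lambda$. Thus $\psi$ is increasing and concave, and $\psi'(\ln p_k)$ is nondecreasing in $k$. Concavity and summation by parts give

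$$\sum_{k\le l}\big[\psi(\ln p_k)-\psi(\ln p(z_k))\big]\ge\sum_{k\le l}\psi'(\ln p_k)\,\delta_k>0.$$

This says that $|f(t)|>|g(t)|$, where $f=\prod_{k\le l}(1-t/\lambda_k)$ and $g=\prod_{k\le l}(1-t/z_k)$.

Now use (2.4) at the $D-l+1$ points $t_j=\sin^2(j\pi/2D)$, $l\le j\le D$. Apply it to $q/f$, with $q$ admissible of degree $D$, and to $T_D(1-2t)/g$, which alternates there. We obtain

$$1\le\sum\frac{L_j}{|f(t_j)|}<\sum\frac{L_j}{|g(t_j)|}=1.$$

This contradiction proves (3.5).

All sums $\delta_1+\dots+\delta_l$ are therefore nonpositive. Since the $p_k$ decrease, summation by parts gives $\sum(p_k-p(z_k))\le\sum p_k\delta_k\le0$, which is (3.6).

For the Chebyshev zeros, $T_d(1-2t)$ is admissible and $p_1=d$, so $D=d$. The last statement follows from (2.3) and (3.5). □

*Note.* The case $l=1$ of (3.5) is M. Riesz's lemma on the distance from a maximum of a trigonometric polynomial to its zeros [9]. Jensen's formula gives (3.5) with the smaller constant $(2l/e)^l$.

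### 3.3. A Variant for Ritz Values

Let a CG process have active eigenvalues $\eta_1<\dots<\eta_m=1$, and let $\theta$ be its smallest Ritz value at step $i$. Let $\bar x_j$ be the CG iterates started from the error $x-x_i$ with its $\eta_1$-component deleted. Property 3.12 of [11] states that, with $d=\lceil p(\eta_2)\rceil$,

$$\|x-x_{i+j}\|_A\le\bar F_i\,\|x-\bar x_{j-d}\|_A,\qquad \bar F_i=\frac{\theta}{\eta_1}\max_{k\ge3}\Big|\frac{\eta_k-\eta_1}{\eta_k-\theta}\Big|. \tag{3.7}$$

**Property 3.8.** *For every $\eta_2\in(0,\frac12)$ there is a process for which (3.7) fails, with $i=1$ and some $j$, if $d$ is replaced by $d-1$.*

*Proof.* Put $r=d-1\ge1$. By Theorem 3.4 and Property 2.5 there are $r$ points $t_j\in(\eta_2,1)$ with $a:=\sum L_j/(t_j/\eta_2-1)<1$. Choose $\eta_1<\eta_2$ such that

$$F:=\frac{\eta_2}{\eta_1}\cdot\frac{t_1-\eta_1}{t_1-\eta_2}<\frac1a.$$

Use the construction of §3.1 with $\Lambda=\{\eta_1\}$ and $\Sigma=\{\eta_2,1\}$. Then $m=2r+3$ and $\sum a_j<a$. Adjust $\mu_{\eta_1}$ so that the Rayleigh quotient of the initial residual, which is $\theta$ for $i=1$, equals $\eta_2$. This weight has a positive limit as $\delta\to0$, so (3.3) remains valid. Also $\bar F_1\to F$.

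The first CG step supplies the factor $1-t/\eta_2$ of $\omega$. Hence $\|x-\bar x_{r+1}\|_A\le\|\omega\|_{\rm I}$. For small $\delta$, (3.3) gives $\|x-x_{2r+2}\|_A>\bar F_1\|x-\bar x_{r+1}\|_A$. This is the assertion, with $j=2r+1$. □

## 4. Main Theorem

### 4.1. A Sum of Squares

Write $\sigma_k=\sqrt{\lambda_k}$ and $\rho=1/\sigma_1$, and define

$$H=\Big(\sum_{k,l=1}^s\frac{2}{(\sigma_k+\sigma_l)^2}\Big)^{1/2},\qquad N=H+3s. \tag{4.1}$$

Note that $H\ge\rho/\sqrt2$.

**Theorem 4.2.** (a) *For every $\Lambda$,*

$$D\le N+\frac\rho2\Big(7+\ln\frac N\rho\Big). \tag{4.3}$$

*In particular, $D\le(1+o(1))H$ as $(s+\rho)/H\to0$.*

(b) *For every $\varepsilon>0$ there is a set $\Lambda$ with $s+\rho\le\varepsilon H$ and $D\ge(1-\varepsilon)H$.*

Part (a) is proved in §§4.2–4.3, and part (b) in §4.4.

### 4.2. An Explicit Distribution of Zeros

**Property 4.4.** *Let $\lambda_s\le\frac14$ and $n\ge N$. There is a positive measure $\nu$ of mass $n$ on $[\lambda_1,1]$, with a unit atom at each $\lambda_k$, such that*

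$$u(t):=\int\ln|1-t/\tau|\,d\nu(\tau)\le0\qquad(0\le t\le1).$$

*Proof.* Put

$$v_k=2\vartheta\sum_{l=1}^s\Big(\frac1{\sigma_k+\sigma_l}+2\Big)^2,\qquad n_K^2=K^2+\sum_{k\le K}v_k(1-\lambda_k).$$

For $\vartheta=1$ we have $n_s\le N$. This follows from $(y+2)^2+\frac12\le(y+3/\sqrt2)^2$ for $y\ge0$ and Minkowski's inequality. Choose $\vartheta\ge1$ such that $n_s=n$. The $v_k$ are positive and decreasing.

For $1\le K\le s$ define

$$c_K(z)=\sum_{k\le K}\frac1{z-\lambda_k},\qquad V_K(z)=\sum_{k\le K}v_k\Big(\frac1{z-1}-\frac1{z-\lambda_k}\Big),\qquad R_K=c_K^2+V_K.$$

Then $R_K>0$ on $\mathbb R\setminus[\lambda_1,1]$, and $z^2R_K(z)\to n_K^2$ at infinity.

(a) *A square root of $R_K$ is the Cauchy transform of a positive measure.* Let $\operatorname{Im}z>0$. The numbers

$$\frac1{\lambda_1-z},\ \dots,\ \frac1{\lambda_K-z},\ \frac1{1-z}$$

have decreasing arguments in $(0,\pi)$. Let $\phi$ be the argument of $-c_K(z)$, the sum of the first $K$ of them. Each initial partial sum of these $K$ terms has argument in $[\phi,\pi)$. Since the $v_k$ decrease, so has $\sum v_k/(\lambda_k-z)$. Both $c_K^2$ and $1/(z-1)$ have arguments in $(\phi,\phi+\pi)$. Hence $R_K(z)\neq0$ and

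$$\phi<\arg R_K(z)<\phi+\pi.$$

Thus $R_K$ omits $[0,\infty)$ in the upper half-plane. It has there an analytic square root $S_K$ with $\operatorname{Im}S_K<0$, and the same inequalities give $\operatorname{Re}(S_K/c_K)>0$. By the Nevanlinna representation,

$$S_K(z)=\int\frac{d\nu_K(\tau)}{z-\tau},$$

where $\nu_K\ge0$ has mass $n_K$ and support in $[\lambda_1,1]$.

The function $S_K-c_K$ is analytic at $\lambda_1,\dots,\lambda_K$, so $\nu_K$ has unit atoms there. It extends continuously to the real axis except at 1, where it is $O(|z-1|^{-1/2})$. Put $u_K(t)=\int\ln|1-t/\tau|\,d\nu_K(\tau)$. Then $u_K(t)-\sum_{k\le K}\ln|t-\lambda_k|$ is locally absolutely continuous on $\mathbb R$. Apart from finitely many points,

$$u_K'(t)=\operatorname{Re}S_K(t+\mathrm i0)=\operatorname{sgn}c_K(t)\,\sqrt{\max(R_K(t),0)}. \tag{4.5}$$

(b) *For $K<s$ we have $u_{K+1}\le u_K$ on $[0,\lambda_{K+1})$.* Fix $t$ in this interval, outside $\Lambda$. Move $(c,V)$ linearly from $(c_K(t),V_K(t))$ to $(c_{K+1}(t),V_{K+1}(t))$ in unit time. With $g=1/(\lambda_{K+1}-t)$, the velocities satisfy $\dot c=-g$ and $0<\dot V<v_{K+1}g$. We claim that

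$$\Phi=\operatorname{sgn}c\,\sqrt{\max(c^2+V,0)}$$

does not increase. While $c<0$ this holds because $c^2+V$ increases. That settles the case $t<\lambda_1$.

Now let $\lambda_l<t<\lambda_{l+1}$, $l\le K$. At both ends of the motion

$$V+v_lc=\sum_k\frac{v_l-v_k}{t-\lambda_k}+\frac{\sum_k v_k}{t-1}<0,$$

so $c^2+V<c(c-v_l)$ throughout. Hence $\Phi$ vanishes for $0\le c\le v_l$ and is continuous at $c=0$. For $c>v_l$, the derivative of $c^2+V$ is less than $(v_{K+1}-2c)g<0$. This proves the claim.

By (4.5), $u_{K+1}'\le u_K'$ almost everywhere on $[0,\lambda_{K+1})$. The logarithmic singularities cancel in $u_{K+1}-u_K$, and this difference vanishes at 0. Integration gives (b).

(c) *We have $u_K(1)\le0$.* Put $w_k=v_k(1-\lambda_k)$ and

$$G(z)=z(z-1)R_K(z)=z(z-1)c_K(z)^2+\sum_{k\le K}\frac{w_kz}{z-\lambda_k}.$$

Since $u_K(0)=0$ and $u_K(-r)-u_K(1+r)\to0$ as $r\to\infty$, (4.5) gives

$$u_K(1)=\int_0^\infty\frac{\sqrt{G(-r)}-\sqrt{G(1+r)}}{\sqrt{r(1+r)}}\,dr.$$

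From $r|c_K(-r)|\le K$ and $c_K(1+r)\ge K/(1+r)$ we get

$$G(-r)\le n_K^2+rc_K(-r)^2-\sum_{k\le K}\frac{w_k\lambda_k}{r+\lambda_k},\qquad G(1+r)\ge n_K^2-\frac{K^2}{1+r}.$$

Use $\sqrt{G}\le n_K+(G-n_K^2)/2n_K$ for the first root. For the second, use $\sqrt{n_K^2-y}\ge n_K-y/n_K$, valid for $0\le y\le n_K^2$. Then

$$2n_Ku_K(1)\le\int_0^\infty\Big[rc_K(-r)^2+\frac{2K^2}{1+r}-\sum_{k\le K}\frac{w_k\lambda_k}{r+\lambda_k}\Big]\frac{dr}{\sqrt{r(1+r)}}.$$

The middle term integrates to $4K^2$. For the other two, use $(1+r)^{-1}\le(1+r)^{-1/2}\le1$ and

$$\int_0^\infty\frac{\sqrt r\,dr}{(r+\lambda_k)(r+\lambda_l)}=\frac\pi{\sigma_k+\sigma_l},\qquad \int_0^\infty\frac{\lambda_k\,dr}{\sqrt r\,(r+\lambda_k)(1+r)}=\frac{\pi\sigma_k}{1+\sigma_k}.$$

The result is

$$\frac{2n_K}\pi u_K(1)\le\sum_{k,l\le K}\Big(\frac1{\sigma_k+\sigma_l}+\frac4\pi\Big)-\sum_{k\le K}v_k\sigma_k(1-\sigma_k). \tag{4.6}$$

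As $\sigma_k\le\frac12$, we have $1-\sigma_k\ge1/(1+2\sigma_k+2\sigma_l)$. Keep only the terms $l\le K$ in $v_k$, and symmetrize in $k$ and $l$. The last sum in (4.6) is then at least

$$\sum_{k,l\le K}\Big(\frac1{\sigma_k+\sigma_l}+2\Big)^2\frac{\sigma_k+\sigma_l}{1+2\sigma_k+2\sigma_l}=\sum_{k,l\le K}\Big(\frac1{\sigma_k+\sigma_l}+2\Big).$$

This proves (c).

Finally take $\nu=\nu_s$. Clearly $u_s\le0$ on $[0,\lambda_1]$. For $t>\lambda_1$ outside $\Lambda$, let $K$ be the last index with $\lambda_K<t$. By (4.5), $u_K$ is nondecreasing on $(\lambda_K,1]$. Hence (b) and (c) give $u_s(t)\le u_K(t)\le u_K(1)\le0$. □

*Note.* Square roots of rational functions are familiar as Cauchy transforms of charges in equilibrium with fixed point charges (cf. [8]). Their coefficients are usually determined by transcendental equations. Here only an inequality is needed. Decreasing weights $v_k$ make it sufficient to check $s$ linear conditions, namely that the right-hand sides of (4.6) are nonpositive.

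### 4.3. From the Distribution to a Polynomial

We round $\nu$ to unit masses by a classical device from the theory of entire functions (cf. [7, Ch. X]).

*Proof of Theorem 4.2(a).* First let $\lambda_s\le\frac14$, so that $\rho\ge2$ and $N>4$. Take $n=\lceil N\rceil$ in Property 4.4. Cut $\nu$, less its unit atoms at $\Lambda$, into probability measures $\nu^{(1)},\dots,\nu^{(n-s)}$. Here $\nu^{(j)}$ is carried by $[\tau_{j-1},\tau_j]$, where $\lambda_1=\tau_0\le\dots\le\tau_{n-s}=1$. Put

$$q_0(t)=\varphi(t)\prod_{j=1}^{n-s-1}(1-t/\tau_j),\qquad q(t)=(1-t)q_0(t).$$

For nonreal $z$ let $h(\tau)=\ln|1-z/\tau|$. The function $e^{2h}$ is a convex quadratic in $1/\tau$ and is at least $(\operatorname{Im}z/|z|)^2$. Let $[\tau_{l-1},\tau_l]$ contain the minimum point of $h$ on $[\lambda_1,1]$. Then $h(\tau_j)\le\int h\,d\nu^{(j)}$ for $1\le j<l$, and $h(\tau_j)\le\int h\,d\nu^{(j+1)}$ for $l\le j<n-s$. Only $\nu^{(l)}$ is left unused, so

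$$|q_0(z)|\le e^{u(z)}\,\frac{|z|}{|\operatorname{Im}z|}. \tag{4.7}$$

Given $t=\sin^2\alpha\in[\lambda_1,1)$, choose $z=\sin^2(\alpha+\mathrm i/2n)$. The Green function of the complement of $[0,1]$, with pole at infinity, equals $1/n$ at $z$. The maximum principle therefore gives $u(z)\le1$. Since $n\ge\rho/\sqrt2$ and $n>4$,

$$|z|=t+\sinh^2(1/2n)\le1.51\,t,\qquad |\operatorname{Im}z|\ge n^{-1}\sin\alpha\cos\alpha.$$

Also $|q_0(t)|\le|q_0(z)|$. Indeed, $\sin^2\beta-\sin^2\alpha=\sin(\beta-\alpha)\sin(\beta+\alpha)$, and both factors grow in modulus when $\alpha$ acquires an imaginary part. Hence (4.7) yields

$$|q(t)|\le5n\sqrt t\qquad(\lambda_1\le t\le1).$$

We multiply $q$ by two more polynomials with constant term 1. The first is

$$\frac{\sin((2j+1)\alpha)}{(2j+1)\sin\alpha},\qquad j=\lceil\rho/2\rceil.$$

It has degree $j$ in $t$ and modulus at most $\min(1,1/(\rho\sqrt t))$. The second is the normalized Chebyshev polynomial for $[\lambda_1,1]$ of degree $d=\lceil\frac\rho2\ln(10n/\rho)\rceil$. On that interval its modulus is at most $2e^{-2d/\rho}\le\rho/(5n)$.

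The product is bounded by 1 on $[\lambda_1,1]$, and each of the three factors is bounded by 1 on $[0,\lambda_1]$. So the product is admissible. As $n\le\frac54N$,

$$D\le n+j+d\le N+3+\frac\rho2\Big(1+\ln\frac{12.5\,N}{\rho}\Big).$$

Since $\rho\ge2$, this implies (4.3).

In general, each $\lambda_k>\frac14$ can be handled by an extra factor of degree at most 2, as in (2.3), while it raises $N$ by at least 3. If all $\lambda_k>\frac14$, then $D\le2s\le N$. □

### 4.4. The Constant Cannot Be Lowered

*Proof of Theorem 4.2(b).* By §2.2 we may use repeated points and split them afterwards. Take integers $Q\ge2$ and $J\ge1$, and numbers $\delta>0$ and $0<\gamma\le\frac13$. Put $y_j=\delta Q^j$. Let $\Lambda$ contain $y_j^2/(1+y_j^2)$ with multiplicity $Q^j$, for $1\le j\le J$.

Let $q$ be the admissible polynomial of degree $D$ from Property 2.5, and write its zeros as $\xi_k^2/(1+\xi_k^2)$. For real $y$,

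$$W(y):=-\ln\Big|q\Big(\frac{y^2}{1+y^2}\Big)\Big|=D\ln(1+y^2)-\sum_{k=1}^D\ln|1-y^2/\xi_k^2|\ge0.$$

The integrals of $y^{-2}\ln(1+y^2)$ and $y^{-2}\ln|1-y^2|$ over $(0,\infty)$ are $\pi$ and 0. Hence $\frac1\pi\int_0^\infty Wy^{-2}dy=D$. Put

$$D_j=\frac1\pi\int_0^{(1+\gamma)y_j}\frac{W(y)}{y^2}\,dy\qquad(0\le j\le J).$$

We will show that each cluster forces an increase of $D_j$.

For $a>0$ let $U(\zeta)=\operatorname{Im}(\sqrt{\zeta^2-a^2}-\zeta)$ in the closed upper half-plane, where the root behaves like $\zeta$ at infinity. Set $U(\bar\zeta)=U(\zeta)$. This is the Poisson integral of the semicircle $\sqrt{\max(a^2-y^2,0)}$. Therefore $U\ge0$, $U(0)=a$, and $U\le a^2/2$ on the lines $\operatorname{Im}\zeta=\pm1$.

The upward derivative of $U$ on the real axis is $-\kappa$, where

$$\kappa(y)=1\quad(|y|<a),\qquad \kappa(y)=1-\frac{|y|}{\sqrt{y^2-a^2}}\le-\frac{a^2}{2y^2}\quad(|y|>a).$$

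We have $\int\kappa=0$ and $U(\zeta)=-\frac1\pi\int\ln|y-\zeta|\,\kappa(y)\,dy$, since both sides are continuous, have the same Laplacian and vanish at infinity. Apply this to each logarithm in $W$. The point $y_j$ occurs at least $Q^j$ times among the $\pm\xi_k$, so

$$\frac1\pi\int_{\mathbb R}W(y)\,\kappa(y-y_j)\,dy\ge Q^ja-Da^2. \tag{4.8}$$

Let $a=\beta y_j$ with $0<\beta\le\gamma$. The interval $|y-y_j|<a$ lies between $(1+\gamma)y_{j-1}$ and $(1+\gamma)y_j$. It contributes at most $(1+\gamma)^2y_j^2(D_j-D_{j-1})$ to the left side of (4.8). The region $|y|>(1+\gamma)y_j$ contributes at most $-a^2(D-D_j)$, because $W$ is even and $(y-y_j)^{-2}+(y+y_j)^{-2}\ge2y^{-2}$ there. The rest contributes a nonpositive amount.

With $X_j=\delta D_j$ we conclude that

$$(1+\gamma)^2(X_j-X_{j-1})\ge\beta-\beta^2X_j\qquad(0<\beta\le\gamma). \tag{4.9}$$

If $X_j<1/(2\gamma)$, the choice $\beta=\gamma$ gives $X_j-X_{j-1}\ge\gamma/4$. This can happen for at most $2/\gamma^2$ indices. For the other indices take $\beta=1/(2X_j)$. With $c=1/(4(1+\gamma)^2)$ we get $0\le X_{j-1}\le X_j-c/X_j$, and so $X_j^2-X_{j-1}^2\ge c(2-\gamma^2)$. Summing gives

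$$\delta^2D^2\ge\Big(J-\frac2{\gamma^2}\Big)\frac{2-\gamma^2}{4(1+\gamma)^2}. \tag{4.10}$$

On the other hand, as $\delta\to0$ we have $\delta s\to0$, $\delta\rho\to1/Q$, and

$$\delta^2H^2\to2\sum_{j,l=1}^J\frac{Q^{j+l}}{(Q^j+Q^l)^2}\in\Big[\frac J2,\ \frac J2+\frac{4J}{Q-1}\Big].$$

Choose $\gamma$ small, then $Q$ and $J$ large, and finally $\delta$ small. Comparison with (4.10) proves the assertion. □

*Note.* Sums of squared ratios of length to position also govern the Beurling–Malliavin theory of zeros of bounded entire functions [4]. That theory concerns densities of infinite sequences, but it suggested looking for a sum of squares here.

## 5. Discussion

### 5.1. When the Sum Rule Has the Right Order

**Property 5.1.** *Put $P=\sum p_k$ and $B=\max_k kp_k$. Then*

$$\frac2e\,B\le D\le19\sqrt{BP}. \tag{5.2}$$

*Hence, over any family of sets $\Lambda$, the ratio $P/D$ is bounded if and only if $P/B$ is bounded.*

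*Proof.* The left inequality follows from (3.5) and $1\cdot3\cdots(2l-1)\ge(2l/e)^l$. Since $1/\sigma_k\le2p_k$, we have $s\le2B$, $\rho\le2B$ and

$$H^2\le2\sum_k\frac{2k-1}{\lambda_k}\le16BP.$$

Insert these in (4.3), using $B\le P$ and $\rho\ln(N/\rho)\le N/e$. □

For example, let $\lambda_k=k/m$, with $s\to\infty$ and $s/m\to0$. This is the growth of the low eigenvalues of a two-dimensional Laplacian. The sum rule gives $(\pi/2+o(1))\sqrt{sm}$. Theorems 3.4 and 4.2 place $D/\sqrt{sm}$ asymptotically between $\pi/(2\sqrt e)\approx0.95$ and $\sqrt{8\ln2-4}\approx1.24$. Here only the constant of the sum rule can be improved.

### 5.2. The Arrangement Matters

Let $s=2^{J+1}-2\le d$, with $J$ large. Compare the $s$ smallest zeros of $T_d(1-2t)$ with the clusters of §4.4 for $Q=2$ and $\delta=1/d$. In both sets $\lambda_k$ is of order $(k/d)^2$, and the sum rule gives a bound of order $d\ln s$.

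For the first set the worst lag is exactly $d$. For the second it is of order $d\sqrt{\ln s}$, by (4.10) and (5.2). Thus the sum rule has the wrong order in both cases. Moreover, gathering the added eigenvalues into clusters can increase the worst lag by an unbounded factor, although each of them changes only by a bounded factor.

## 6. A Numerical Example

In Experiment II of [11] the added eigenvalues are $0.08293$ and $0.15537$, and the largest eigenvalue is $1.20455$. After scaling, $\lambda_1\approx0.06885$ and $\lambda_2\approx0.12899$. Thus $p_1\approx2.958$ and $p_2\approx2.138$, and the sum rule gives the bound of 6 steps stated there.

From (3.5) we get $D\ge\sqrt{3p_1p_2}>4.35$. Now consider

$$q(t)=\varphi(t)\Big(1-\frac t{0.46}\Big)\Big(1-\frac t{0.78}\Big)\Big(1-\frac t{0.975}\Big).$$

To two decimals, the maxima of $|q|$ between consecutive zeros are $0.06$, $0.66$, $0.80$ and $0.82$, and $|q(1)|=0.78$. So $q$ is admissible and $D=5$. The bound 6 can be replaced by 5, and by Theorem 3.1 no smaller bound follows from these three eigenvalues alone.
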